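# Factoring Orthonormal Wavelet Transforms of Filter Length L into O(log L) Layers of Plane Rotations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fossgaard factors the orthonormal wavelet transform with filters of length $L$ into a shift and $L/2$ layers of disjoint plane rotations. The first part of this paper shows that $O(\log L)$ layers suffice if the angles may vary within a layer and a rotation may join points that are not neighbours. The factorizations are exact and work in place. For periodized signals whose length $n\ge L$ is a power of two, we obtain $9\lceil\log_2L\rceil+6$ layers, or alternatively $(\frac43+o(1))\,n\log_2L$ rotations. On the whole line we obtain, for each $0<\varepsilon\le1$, a shift and $O(\varepsilon^{-1}\log L)$ layers of period and range $O(L^{1+\varepsilon})$. The periodized result has a biorthogonal version with lifting steps.

The second part carries the periodized result over to every fixed dimension and number of channels, including non-separable filters.

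The third part gives lower bounds. The extremal phase Daubechies filters need at least $\log_2(L/2+1)$ layers and $(\frac12-o(1))\,n\log_2L$ rotations, so our orders of growth are optimal. Almost every orthonormal filter needs at least $L/p$ layers of period $p$, so the exponent $1+\varepsilon$ cannot be replaced by one below $1$.

## 1. Preliminaries and Concepts

### 1.1. Filter banks

Throughout, $\log$ means $\log_2$. An *orthonormal filter* of length $L=2N$ is a real sequence $h_0,\dots,h_{L-1}$ with $\sum_kh_kh_{k+2j}=\delta_{0,j}$. With $g_k=(-1)^kh_{L-1-k}$, one level of the wavelet transform is

$$(\Theta x)_{2j}=\sum_kh_kx_{2j+k},\qquad(\Theta x)_{2j+1}=\sum_kg_kx_{2j+k}.$$

We write $\Theta$ for this operator on $\ell^2(\mathbf Z)$, and $\Theta_n$ when the indices are taken modulo an even number $n\ge L$.

**Definition 1.1.** A *bank of order $\ell$*, with $r$ channels and $d$ variables, is a real $r\times r$ matrix polynomial $E$ such that

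$$E(z)=\sum_{t\in\{0,\dots,\ell\}^d}E_tz^t,\qquad E(z)^{-1}=\sum_{t\in\{0,\dots,\ell\}^d}\tilde E_tz^{-t}.$$

It is *orthonormal* if $\tilde E_t=E_t^\top$, and *normalized* if $\det E$ is a monomial with coefficient $\pm1$. For orthogonal operators $T_1,\dots,T_d$ we put

$$E(T_1,\dots,T_d)=\sum_tT_1^{t_1}\otimes\cdots\otimes T_d^{t_d}\otimes E_t .$$

This substitution respects products and inverses. A bank of order $\ell$ also has every larger order. Every FIR filter bank with an FIR inverse takes this form after multiplication by a monomial.

Group the samples in pairs $(x_{2j},x_{2j+1})$, and let $S$ replace pair $j$ by pair $j+1$. The wavelet transform is then $E(S)$ for the orthonormal bank with

$$E_t=\begin{pmatrix}h_{2t}&h_{2t+1}\\g_{2t}&g_{2t+1}\end{pmatrix}.$$

### 1.2. Layers

We call the coordinates of a signal *points*.

**Definition 1.2.** A *rotation* applies a matrix in $O_2(\mathbf R)$ to two points. A *layer* applies rotations to disjoint pairs of points and may change the signs of the other points. A *lifting layer* performs steps $x_i\leftarrow x_i+\alpha_{ij}x_j$ on disjoint pairs $\{i,j\}$.

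All sign changes can be moved to the end of a product of layers, after which every rotation lies in $SO_2(\mathbf R)$. No auxiliary points are allowed, and our upper bounds pay for permutations. A permutation of a finite set is a product of two involutions, so it costs two layers.

On the line, let $(\tau x)_i=x_{i+1}$. A layer has *period* $p$ if it commutes with $\tau^p$. It has *range* $\rho$ if each rotation joins points at distance at most $\rho$.

### 1.3. Known factorizations

Let $M(\theta)$ be the rotation by $\theta$, and let $\Lambda(z)=\operatorname{diag}(1,z)$. Vaidyanathan and Hoang [17] showed that the banks of the orthonormal filters of length $2N$ are exactly the products

$$E(z)=\operatorname{diag}(1,-1)\,M(\theta_{N-1})\Lambda(z)M(\theta_{N-2})\cdots\Lambda(z)M(\theta_0).\tag{1.1}$$

Fossgaard [7] derives this factorization in the time domain, as a shift and $L/2$ layers of period 2 and range 1. He extends it to biorthogonal filters and to tensor products. The biorthogonal version, like the lifting factorization [5], uses a number of elementary steps per point that is linear in $L$.

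A banded orthogonal matrix is also, up to a shift, a product of two block diagonal ones; we refer to [8], [10], [15] and [3]. The blocks are dense and have size of order $L$, so eliminating them again takes order $L$ layers. One Fourier transform of the whole signal leads to $O(\log n)$ layers. Fourier transforms of overlapping blocks need only $O(\log L)$ arithmetic operations per point [12], but they copy or pad the data and do not factor $\Theta$ into orthogonal steps.

We know of no earlier exact factorization into $o(L)$ layers that is uniform in $n$.

### 1.4. Short transforms

We need two standard tools. The first is the cosine-sine decomposition [9]. It writes an orthogonal matrix of size $s$ as $(U_1\oplus U_2)C(V_1\oplus V_2)$, where $C$ is a layer and the other blocks are orthogonal of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. By induction, a matrix of size at most $2^t$, $t\ge1$, needs at most $2^t-1$ layers. Thus size $s$ needs fewer than $2s$ layers, and size 4 needs three.

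The second is the split-radix FFT [6], which we count in rotations.

**Lemma 1.3.** *Let $T$ be the cyclic shift on $\mathbf R^s$, where $s=2^a$. There is a product $\Phi$ of at most $\frac32a$ layers, with at most $\frac23sa$ rotations, such that $\Phi T\Phi^\top$ is a direct sum of blocks of size at most 2.*

*Proof.* Regard the shift, or its transpose, as multiplication by $x$ modulo $x^s-1$. If $|\zeta|=1$, the substitution $x\mapsto\zeta x$ turns multiplication by $x$ on $\mathbf C[x]/(x^t-\zeta^t)$ into $\zeta$ times a cyclic shift. On real and imaginary parts this substitution is one layer of $t$ rotations. We call it a twist.

We first diagonalize the shift on $\mathbf C^s=\mathbf R^{2s}$ by a complex linear map, using at most $\frac32a$ layers and $\frac43sa$ rotations. The cases $s\le2$ are immediate. For $s\ge4$ we take three steps.

1. The map $y+x^{s/2}y'\mapsto(y+y',\,y-y')/\sqrt2$ splits the modulus into $x^{s/2}-1$ and $x^{s/2}+1$. It is a layer of $s$ rotations.
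2. On the second half, $y+x^{s/4}y'\mapsto(y+iy',\,iy+y')/\sqrt2$ splits the modulus into $x^{s/4}-i$ and $x^{s/4}+i$. It pairs $\operatorname{Re}y$ with $\operatorname{Im}y'$ and $\operatorname{Im}y$ with $\operatorname{Re}y'$, so it is a layer of $s/2$ rotations.
3. Twisting these two quarters is a layer of $s/2$ rotations.

We continue recursively with the sizes $s/2,s/4,s/4$. The bounds follow from

$$2s+\tfrac43\cdot\tfrac s2(a-1)+\tfrac43\cdot\tfrac s2(a-2)=\tfrac43sa,\qquad\max\{1+\tfrac32(a-1),\,3+\tfrac32(a-2)\}=\tfrac32a .$$

In the real case, $s\le2$ is again immediate. Otherwise step 1 costs $s/2$ rotations. The space $\mathbf R[x]/(x^{s/2}+1)$ is identified with $\mathbf C[x]/(x^{s/4}-i)$ by reading $y+x^{s/4}y'$ as $y+iy'$. One twist reduces it to the complex case. The number of rotations is at most

$$\tfrac34s+\tfrac23\cdot\tfrac s2(a-1)+\tfrac43\cdot\tfrac s4(a-2)\le\tfrac23sa,$$

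and the number of layers is again at most $\frac32a$. $\square$

We call $E(T_1,\dots,T_d)$ a *short transform of size $2^a$* if each $T_i$ is a permutation whose cycle lengths all divide $2^a$. We use the same name for its inverse.

**Lemma 1.4.** *Consider a short transform of size $2^a$.*

*(a) If $E$ is orthonormal, $d=1$ and $r=2$, it is a product of at most $3a+3$ layers, with at most $\frac43a+\frac32$ rotations per point. Each rotation stays within the points of one cycle.*

*(b) If $E$ is orthonormal, it is a product of at most $3da+2^{d+1}r$ layers.*

*(c) If $E$ is normalized, it is, up to signs of the outputs, a product of at most $9da+3\cdot2^{d+2}r+8$ lifting layers. The multipliers are bounded in terms of $d$, $r$ and*

$$\sigma(E)=\max_{|\zeta_1|=\dots=|\zeta_d|=1}\max\{\|E(\zeta)\|,\|E(\zeta)^{-1}\|\}.$$

*Proof.* Apply Lemma 1.3 to all cycles along each axis in turn. This gives $E(T_1,\dots,T_d)=\Phi^\top B\Phi$, where $\Phi$ has at most $\frac32da$ layers and $B$ is a direct sum of blocks of size at most $2^dr$. Each block is unitarily equivalent to a direct sum of matrices $E(\zeta)$ with $|\zeta_i|=1$. If $E$ is orthonormal the blocks are orthogonal, and the cosine-sine decomposition gives (a) and (b).

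For (c), take the singular value decomposition of each block. Up to signs, every rotation has an angle $|\theta|\le\pi/2$ and equals three lifting steps with multipliers $-\tan\frac\theta2,\ \sin\theta,\ -\tan\frac\theta2$.

The singular values $\sigma_1,\dots,\sigma_s$ of a block have product 1. Their diagonal matrix is therefore the product of the matrices $\operatorname{diag}(\gamma_i,\gamma_i^{-1})$ on the points $i,i+1$, where $\gamma_i=\sigma_1\cdots\sigma_i$. We treat all odd $i$ together and all even $i$ together, using the identity [5]

$$\begin{pmatrix}\gamma&0\\0&\gamma^{-1}\end{pmatrix}=\begin{pmatrix}1&\gamma-\gamma^2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-\gamma^{-1}&1\end{pmatrix}\begin{pmatrix}1&\gamma-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$

This takes eight lifting layers. $\square$

## 2. Factorization of the Periodized Transform in Dimension 1

### 2.1. The idea

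Cut the signal into cells at least as long as the filter. When the filter runs off the end of a cell, it continues in the next cell. We may replace "the next cell" by any permutation of the cells, and the resulting transform depends multiplicatively on that permutation. A cyclic permutation is a product of two involutions, and an involution ties the cells together in rings of one or two. One long transform thus becomes a product of three short ones.

Folding a ring in this way was used in [14] to realize quantum cellular automata in depth independent of the system size. There the range is regarded as a constant and the gates act on whole cells. Here the factors are themselves periodized transforms, which is what makes the cost logarithmic in the range.

### 2.2. A three-factor identity

Let $E$ be a bank of order $\ell$ in one variable, and let $m\ge\ell$. For an orthogonal operator $u$ on a Hilbert space $Y$, define

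$$S_m(u)(y_0,\dots,y_{m-1})=(y_1,\dots,y_{m-1},uy_0),\qquad E_m[u]=E(S_m(u)).$$

Here $y_i$ lists the entries at position $i$ of all the cells. If $u$ is the shift of the cells, then $S_m(u)=S$. The operator $E_m[u]$ acts on $Y\otimes\mathbf R^{rm}$, where $u$ commutes with all constant $rm\times rm$ matrices.

For scalar $u$, the form (2.1) below is familiar from lapped transforms; see [16].

**Lemma 2.1.** *There is an idempotent matrix $P$ of size $r\ell$, independent of $m$ and $u$, such that $\Gamma(u)=I-P+uP$ satisfies*

$$E_m[u]=E_m[1]\,(\Gamma(u)\oplus I),\tag{2.1}$$

*where $\Gamma(u)$ acts on the first $\ell$ positions. For all orthogonal $u,v$, commuting or not,*

$$\Gamma(u^{-1}v)=E_\ell[u]^{-1}E_\ell[v].\tag{2.2}$$

*If $E$ is orthonormal, $P$ is symmetric.*

*Proof.* Since $\ell\le m$, an index wraps around at most once:

$$(E_m[u]y)_i=\sum_{t<m-i}E_ty_{i+t}+u\sum_{t\ge m-i}E_ty_{i+t-m},$$

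$$(E_m[u]^{-1}y)_i=\sum_{t\le i}\tilde E_ty_{i-t}+u^{-1}\sum_{t>i}\tilde E_ty_{i-t+m}.$$

Thus $E_m[u]=A_0+uA_1$ and $E_m[u]^{-1}=B_0+u^{-1}B_1$, with constant matrices $A_i,B_i$. These formulas also hold when $u$ is a scalar indeterminate. Multiplying them in both orders and comparing coefficients gives

$$B_0A_1=B_1A_0=A_1B_0=0,\qquad B_0A_0+B_1A_1=I.$$

Put $P'=B_1A_1$. Then $P'(I-P')=B_1A_1B_0A_0=0$, and

$$E_m[1]^{-1}E_m[u]=(B_0+B_1)(A_0+uA_1)=I-P'+uP'.$$

The $(i,j)$ block of $P'$ is $\sum_{s\ge1}\tilde E_{i+s}E_{j+s}$. It does not depend on $m$, and it vanishes unless $i,j<\ell$. Hence $P'=P\oplus0$, which proves (2.1). The same formula shows that $P$ is symmetric when $\tilde E_t=E_t^\top$.

Finally, $P^2=P$ gives $\Gamma(u)\Gamma(v)=\Gamma(uv)$. Together with (2.1) for $m=\ell$, this proves (2.2). $\square$

Now let there be $q$ cells, indexed by $b\in\mathbf Z/q\mathbf Z$, and put

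$$(uy)_b=y_{-b},\qquad(vy)_b=y_{1-b}.$$

These are involutions, and $(uvy)_b=y_{b+1}$. So $S=S_m(u^{-1}v)$, and Lemma 2.1 gives the following.

**Proposition 2.2.** *If $S$ is the cyclic shift of length $mq$ and $E$ has order $\ell\le m$, then*

$$E(S)=E_m[1]\,\bigl(E_\ell[u]^{-1}E_\ell[v]\oplus I\bigr).\tag{2.3}$$

*The cycles of $S_m(1)$ have length $m$. Those of $S_\ell(u)$ and $S_\ell(v)$ have length $\ell$ or $2\ell$.*

### 2.3. The orthonormal case

**Theorem 2.3.** *Let $h$ be any orthonormal filter of length $L$.*

*(a) If $2^{\lceil\log L\rceil}$ divides $n$, then $\Theta_n$ is a product of at most $9\lceil\log L\rceil+6$ layers.*

*(b) If $n\ge L$ is a power of two, then $\Theta_n$ is a product of $O(\log L)$ layers containing at most $n\left(\frac43\log(L\log L)+12\right)$ rotations.*

*Proof.* Put $a=\lceil\log L\rceil-1$ and $\ell=2^a$. Then $L/2\le\ell<L$, and the bank has order $\ell$.

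(a) Take $m=\ell$ in (2.3). The three factors are short transforms of sizes $2^a,2^{a+1},2^{a+1}$. By Lemma 1.4(a) they need at most $9a+15$ layers in all.

(b) Let $m$ be the least power of two with $m\ge\ell\log L$, so that $m<2L\log L$. If $n/2\le m$, apply Lemma 1.4(a) directly to $\Theta_n$. Otherwise use (2.3). Its last two factors act on a fraction $\ell/m\le1/\log L$ of the points. The number of rotations per point is therefore at most

$$\tfrac43\log m+\tfrac32+\frac2{\log L}\left(\tfrac43(\log L+1)+\tfrac32\right)\le\tfrac43\log(L\log L)+12.\qquad\square$$

### 2.4. The biorthogonal case

**Theorem 2.4.** *Let $E$ be a normalized two-channel bank in one variable, of order $\ell=2^a$, and let $2\ell$ divide $n$. Up to signs of the outputs, its transform on $\mathbf R^n$ is a product of $O(a+1)$ lifting layers. The multipliers are bounded in terms of $\sigma(E)$ alone.*

*Proof.* Take $m=\ell$ in (2.3) and apply Lemma 1.4(c) three times. $\square$

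This covers all the biorthogonal classes of [7] at once. Let the two lowpass filters have lengths at most $L$. Choose the origin in both supports, and form the highpass filters by alternating flips about $\frac12$. The polyphase matrix then has determinant $\pm1$, and both it and its inverse have exponents between $-\lfloor L/2\rfloor$ and $\lfloor L/2\rfloor$. Multiplying by $z^{\lfloor L/2\rfloor}$ gives a normalized bank of order $L$. Other alignments differ by permutations and signs, which cost a bounded number of lifting layers.

## 3. Factorization on the Whole Line

### 3.1. The idea

The rotations of Section 2 join cells on opposite sides of the ring. We now want periodic layers of bounded range, as in [7]. The shift of the line is not a product of boundedly many steps of that kind, so a further argument is needed.

Two opposite shifts, however, are together a product of two local involutions. This lets us apply $\Gamma$ to one part of each cell and $\Gamma^{-1}$ to another part cheaply. We do so simultaneously for many partial products of (1.1). The result telescopes, and the long filter is replaced by many short filters working side by side.

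Pairing an operator with its inverse is the device of Whitehead's lemma in algebraic $K$-theory, and of [2] for cellular automata.

### 3.2. The construction

Let $Y=\ell^2(\mathbf Z)$ and $(wy)_b=y_{b+1}$. With cells of $m$ pairs, that is, of $p=2m$ points, we have $\Theta=E_m[w]$. We use three terms.

- A layer is *local* if it has period $p$ and joins only points in the same or adjacent cells.
- A *partial shift* applies $w$ at some of the $p$ places of the cell and fixes the others.
- A bank has *$\nu$ stages* if it equals $R_\nu\Lambda R_{\nu-1}\cdots\Lambda R_0$ with $R_j\in O_2(\mathbf R)$. It is then orthonormal of order $\nu$.

**Proposition 3.1.** *Let $K\ge2$ and $\ell$ be powers of two, and let $J\ge0$ be an integer with $\ell\le K^J$. Put $m=K\ell$ and $p=2m$. If $E$ has at most $\ell$ stages, then*

$$E_m[w]=V\Delta V',$$

*where $\Delta$ is a partial shift, $V$ is a product of at most $6J\log p+3$ local layers, and $V'$ is a product of at most $15J\log p+1$ local layers.*

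*Proof.* **Step 1: at most one stage.** A constant bank is one layer. For $\Lambda$, with $\ell=1$, the matrix in Lemma 2.1 is $P=\operatorname{diag}(0,1)$. Hence $\Lambda_m[w]=\Lambda_m[1]\Delta$ with a partial shift $\Delta$, and $\Lambda_m[1]$ is a permutation within each cell. So a bank with at most one stage has a factorization with three layers in $V$ and one in $V'$, for every cell size.

This settles $\ell=1$. We assume $\ell\ge2$ and use induction on $J$.

**Step 2: partial products.** Write $E=E^{(K)}\cdots E^{(1)}$, where each factor has at most $\max(1,\ell/K)$ stages and the total is at most $\ell$. Put $G^{(0)}=I$ and $G^{(j)}=E^{(j)}\cdots E^{(1)}$. All these banks have order $\ell$.

Let $P_j$ and $\Gamma_j$ belong to $G^{(j)}$ as in Lemma 2.1. In particular $\Gamma_0=I$. By (2.1),

$$\Gamma_j(w)\Gamma_{j-1}(w)^{-1}=G^{(j)}_\ell[1]^{-1}\,E^{(j)}_\ell[w]\,G^{(j-1)}_\ell[1].\tag{3.1}$$

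The right side has no term in $w^{-1}$. On the left, the coefficient of $w^{-1}$ is $(I-P_j)P_{j-1}$. Hence $P_jP_{j-1}=P_{j-1}$, and transposing gives $P_{j-1}P_j=P_{j-1}$. Therefore $\Gamma_j(w)$ and $\Gamma_{j-1}(w)$ commute.

**Step 3: telescoping.** Divide each cell into $K$ segments of $\ell$ pairs, numbered $K,K-1,\dots,1$ from the left. Define the following operators.

- $Z$ acts on segment $j$ as the operator (3.1), for $1\le j\le K$.
- For $1\le j<K$, $X_j$ acts as $\Gamma_j(w)^{-1}$ on segment $j$, as $\Gamma_j(w)$ on segment $j+1$, and as the identity elsewhere.

The product $ZX_1\cdots X_{K-1}$ is the identity on the segments $j<K$, and it is $\Gamma_K(w)$ on segment $K$. The $X_j$ commute by Step 2. So (2.1) gives

$$E_m[w]=E_m[1]\Bigl(\bigoplus_jG^{(j)}_\ell[1]^{-1}\Bigr)\Bigl(\bigoplus_jE^{(j)}_\ell[w]\Bigr)\Bigl(\bigoplus_jG^{(j-1)}_\ell[1]\Bigr)\prod_{j\text{ odd}}X_j\prod_{j\text{ even}}X_j.\tag{3.2}$$

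**Step 4: the factors $X_j$.** On $Y\oplus Y$ define the involutions

$$u(y,y')=(w^{-1}y',wy),\qquad v(y,y')=(y',y).$$

Then $uv=w^{-1}\oplus w$. On the segments $j$ and $j+1$, formula (2.2) gives

$$X_j=\Gamma_j(uv)=G^{(j)}_\ell[u]^{-1}G^{(j)}_\ell[v].$$

A cycle of $S_\ell(u)$ consists of segment $j$ of one cell and segment $j+1$ of the preceding cell. A cycle of $S_\ell(v)$ consists of these two segments of a single cell. So $X_j$ is a product of two short transforms of size $2\ell\le m$. In each of them the cycles are translates of one another. Using the same factorization on every cycle, Lemma 1.4(a) produces local layers.

**Step 5: counting.** The $X_j$ with $j$ of one parity act on disjoint segments and can be performed together. Thus (3.2) has two rounds of short transforms to the left of $\bigoplus_jE^{(j)}_\ell[w]$, and five rounds to its right. Each round takes at most $3\log m+3=3\log p$ local layers.

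If $\ell<K$, Step 1 applies to each $E^{(j)}_\ell[w]$. Otherwise the induction hypothesis applies, with $\ell/K$ and $J-1$ in place of $\ell$ and $J$. These $K$ factorizations act on disjoint segments, so they run in parallel. Adding $6\log p$ layers on the left and $15\log p$ on the right proves the bounds. $\square$

**Theorem 3.2.** *Let $h$ be any orthonormal filter of length $L$. In each of the following cases, $\Theta$ is a power of $\tau$ times a product of $D$ layers of period $p$ and range $2p$.*

*(a) For every $0<\varepsilon\le1$, with some $p<4L^{1+\varepsilon}$ and*

$$D\le21\lceil1/\varepsilon\rceil\log p+8=O(\varepsilon^{-1}\log L).$$

*(b) For every power of two $p$ with $4\le p\le L$, with $D\le63\,(L/p)\log^2p$.*

*Proof.* In Proposition 3.1, suppose $\Delta$ moves $\nu$ places of the cell. The operator $\tau^\nu$ applies $w$ at the first $\nu$ places and then permutes each cell. Hence $\Delta=\pi\tau^\nu\pi'$, where $\pi$ and $\pi'$ are permutations within cells and cost two local layers each.

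Conjugation by $\tau$ preserves period and range. We may therefore move $\tau^\nu$ to the left, which leaves at most $21J\log p+8$ layers.

By (1.1), the bank of $h$ has $L/2-1$ stages. For (a), take $\ell=2^{\lceil\log L\rceil-1}$, $K=2^{\lceil\varepsilon\log L\rceil}$ and $J=\lceil1/\varepsilon\rceil$.

For (b), split (1.1) into at most $3L/p$ groups of at most $\ell=p/4$ stages. Treat each group with $K=2$ and $J=\log p-2$, at a cost of at most $21\log^2p$ layers. Then collect the shifts on the left. $\square$

## 4. Extension to Higher Dimensions

For a tensor product transform $\Theta_n^{\otimes d}$, we apply Theorem 2.3 along each axis. The number of layers and the number of rotations per point are multiplied by $d$.

Proposition 2.2 uses no factorization of the polynomial $E$. It therefore also handles non-separable filters.

**Theorem 4.1.** *Let $E$ be a bank of order $\ell=2^a$ with $r$ channels and $d$ variables. Let $S$ be a cyclic shift whose length is a multiple of $\ell$.*

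*(a) If $E$ is orthonormal, then $E(S,\dots,S)$ is a product of at most $3^d\left(3d(a+1)+2^{d+1}r\right)$ layers.*

*(b) If $E$ is normalized, then up to signs of the outputs $E(S,\dots,S)$ is a product of $O_{d,r}(a+1)$ lifting layers. The multipliers are bounded in terms of $d$, $r$ and $\sigma(E)$.*

*Proof.* Substituting orthogonal matrices for all variables but one gives a bank $E'$ of order $\ell$ in the remaining variable, with more channels. Formula (2.3) with $m=\ell$ says

$$E'(S)=E'(S_\ell(1))\,E'(S_\ell(u))^{-1}E'(S_\ell(v)).$$

Apply this identity, or its inverse, to each variable in turn. We obtain $3^d$ factors $E(T_1,\dots,T_d)^{\pm1}$, where each $T_i$ is one of $S_\ell(1)$, $S_\ell(u)$, $S_\ell(v)$. These are short transforms of size $2^{a+1}$, and Lemma 1.4 applies. $\square$

## 5. Lower Bounds

In this section an arbitrary permutation of the outputs is allowed free of charge.

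### 5.1. The number of layers

**Proposition 5.1.** *Let $h$ be an orthonormal filter of length $L$.*

*(a) If $h$ has $s$ nonzero coefficients, then $\Theta^{\otimes d}$ and $\Theta_n^{\otimes d}$ need at least $d\log s$ layers, even if lifting layers are also allowed. If $g$ has $k$ vanishing moments, then $s\ge k+1$.*

*(b) If $h_0h_{L-1}\ne0$, then $\Theta$ needs at least $(L-1)/(2\rho)$ layers of range $\rho$.*

*(c) For almost every choice of the angles in (1.1), and for every $p$, the operator $\Theta$ needs at least $L/p$ layers of period $p$. For these filters $s\ge L/2$.*

*Proof.* (a) A row of a product of $D$ layers has at most $2^D$ nonzero entries, while the rows of the transform have $s^d$. A nonzero sequence with at most $k$ nonzero entries cannot have $k$ vanishing moments, because Vandermonde matrices are invertible.

(b) A row of the product is supported in an interval of diameter $2D\rho$.

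(c) For almost every choice, the numbers $\tan\theta_j$ are algebraically independent over $\mathbf Q$. If $N>1$, the constant term of (1.1) then has rank one, and its column space determines $\tan\theta_{N-1}$. Removing the leftmost factors and repeating, we find that every $\tan\theta_j$ is algebraic over $\mathbf Q(h_0,\dots,h_{L-1})$. So this field has transcendence degree at least $L/2$. In particular $s\ge L/2$.

A layer of period $p$ involves at most $p/2$ angles. The entries of a product of $D$ such layers lie in a field of transcendence degree at most $Dp/2$. Hence $Dp\ge L$. $\square$

Taking $\rho=1$ in (b), or $p=2$ in (c), gives $D\ge L/2$. For these filters Fossgaard's count is exactly optimal under either restriction, so both had to be relaxed.

### 5.2. The number of rotations

Many layers do not by themselves force many rotations, since a layer may be nearly empty. We use Ailon's entropy method [1]. For a unit vector $y$, put $\mathcal H(y)=-\sum_iy_i^2\log y_i^2$.

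**Lemma 5.2** (Ailon). *If $Q$ is a product of $R$ rotations, the entropies of its rows have sum at most $2R$.*

*Proof.* The function $\psi(s)=-s\log s$ satisfies

$$\psi(s+t)\le\psi(s)+\psi(t)\le\psi(s+t)+s+t.$$

A rotation of two rows $y,y'$ preserves each $y_i^2+y_i'^2$. It therefore changes $\mathcal H(y)+\mathcal H(y')$ by at most $\sum_i(y_i^2+y_i'^2)=2$. Signs and permutations change nothing, and the identity has entropy 0. $\square$

Let $h$ now be the extremal phase Daubechies filter of length $L=2N$, and put $m_0(\omega)=2^{-1/2}\sum_kh_ke^{ik\omega}$. We use its defining properties [4]:

- $m_0(0)=1$ and $|m_0(\omega)|^2+|m_0(\pi-\omega)|^2=1$.
- $m_0$ has a zero of order $N$ at $\pi$.
- After reversing $h$ if necessary, $\sum_kh_kz^k$ has no zeros in $|z|<1$.

The derivative of $|m_0|^2$ is a trigonometric polynomial of degree $2N-1$ with zeros of order $2N-1$ at $0$ and $\pi$. Hence, for $|\omega|\le\pi$,

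$$|m_0(\omega)|^2=1-c_N\int_0^{|\omega|}\sin^{2N-1}t\,dt,\qquad c_N^{-1}=\int_0^\pi\sin^{2N-1}t\,dt\ge\frac1N.\tag{5.1}$$

The inequality follows by inserting $|\cos t|$ in the integral.

The nonlinear phase of these filters was determined asymptotically in [11]. We need only the consequence that their energy is spread out, which we prove directly.

**Lemma 5.3.** *For every $\gamma>0$ there is a constant $C$ such that, for all large $L$, some $f\in\mathbf R^L$ satisfies $\|h-f\|_2\le\gamma$ and $\|f\|_\infty\le CL^{-1/2}$.*

*Proof.* Fix $0<\delta<\pi/6$ and put $\eta_N=2N\cos^{2N-1}\delta$, which tends to 0 exponentially. By (5.1),

$$1-|m_0|^2\le\eta_N\ \text{ for }|\omega|\le\tfrac\pi2-\delta,\qquad|m_0|^2\le\eta_N\ \text{ for }\tfrac\pi2+\delta\le|\omega|\le\pi.\tag{5.2}$$

Let $U=-\ln|m_0|\ge0$. As there are no zeros in the disc, $m_0=\exp(-U-i\widetilde U)$ almost everywhere, where $\widetilde U$ is the conjugate function.

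Split $U=U_1+U_2$, where $U_1$ is the restriction of $U$ to $|\omega|\le\frac\pi2-\delta$. By (5.2), $U_1\to0$ uniformly, so $\widetilde U_1\to0$ in $L^2$. Also by (5.2), $\int U_2\ge cN$ for large $N$, with $c=c(\delta)>0$.

On $|\omega|<\frac\pi2-\delta$, the function

$$\varphi(\omega)=\widetilde U_2(\omega)=\frac1{2\pi}\int_{-\pi}^{\pi}U_2(t)\cot\frac{\omega-t}2\,dt$$

is smooth and odd. The third derivative of $\cot\frac x2$ is

$$-\tfrac14\left(1+\cot^2\tfrac x2\right)\left(1+3\cot^2\tfrac x2\right)\le-\tfrac14.$$

Thus $\varphi'''\le-cN/(8\pi)$. Since $\varphi''(0)=0$, we get $|\varphi''|\ge c\delta N/(8\pi)$ on the set $\Omega=\{\delta\le|\omega|\le\frac\pi2-2\delta\}$.

Define the real numbers

$$f_k=\frac{\sqrt2}{2\pi}\int_\Omega e^{-i\varphi(\omega)-ik\omega}\,d\omega .$$

Van der Corput's lemma [13, Chapter VIII] states that $|\int e^{i\chi}|\le8\lambda^{-1/2}$ over any interval on which the smooth real function $\chi$ satisfies $|\chi''|\ge\lambda$. It gives $|f_k|\le C(\delta)L^{-1/2}$ for all $k$.

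By Parseval's identity,

$$\|h-f\|_2^2=\frac1\pi\int_{-\pi}^\pi\left|m_0-e^{-i\varphi}\mathbf 1_\Omega\right|^2d\omega .$$

On $\Omega$ the integrand is at most $(U_1+|\widetilde U_1|)^2$, whose integral tends to 0. On $|\omega|\ge\frac\pi2+\delta$ it is at most $\eta_N$. The remaining set has measure $8\delta$, and there the integrand is at most 1. Hence $\limsup\|h-f\|_2^2\le8\delta/\pi$.

Choose $\delta$ with $8\delta/\pi<\gamma^2$. Discarding the $f_k$ outside $0\le k<L$ only decreases the error. $\square$

**Theorem 5.4.** *Fix $d\ge1$ and $0\le\varepsilon<1$. Let $h$ be the extremal phase Daubechies filter of length $L$, and let $n\ge L$ be even. If a product $Q$ of $R$ rotations satisfies $\|Q-\Theta_n^{\otimes d}\|\le\varepsilon$ in operator norm, then*

$$R\ge\left(1-\varepsilon^2-o(1)\right)\frac d2\,n^d\log L\qquad(L\to\infty),$$

*uniformly in $n$.*

*Proof.* Lemma 5.3 holds for $g$ as well. Each row of $\Theta_n^{\otimes d}$ is a tensor product of translates of $h$ and $g$. So each row $y$ of $Q$ lies within $\varepsilon'=\varepsilon+(1+\gamma)^d-1$ of a vector $f$ with $\|f\|_\infty\le\beta=C^dL^{-d/2}$.

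Fix $\lambda>1$. Wherever $|y_i|>\lambda\beta$, we have $|y_i-f_i|\ge(1-1/\lambda)|y_i|$. The squares of these entries therefore have sum at most

$$\mu=\frac{\varepsilon'^2}{(1-1/\lambda)^2}.$$

Take $\gamma$ so small and $\lambda$ so large that $\mu<1$. For large $L$, the other entries give

$$\mathcal H(y)\ge(1-\mu)\log\frac1{(\lambda\beta)^2}=(1-\mu)\left(d\log L-2\log(\lambda C^d)\right).$$

Sum over the $n^d$ rows and apply Lemma 5.2. Since $\mu$ can be made arbitrarily close to $\varepsilon^2$, the theorem follows. $\square$

## 6. Comparing the Methods

Table 1 collects the costs for the periodized transform. The two entries for Theorem 2.3 come from its two parts.

| Method | Layers | Rotations per point |
|---|---|---|
| Fossgaard [7] | $L/2$ | $L/4$ |
| FFT of the whole signal | $3\log n$ | $\frac43\log n+O(1)$ |
| Theorem 2.3 | $9\lceil\log L\rceil+6$ | $(\frac43+o(1))\log L$ |
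| Lower bound | $\log(L/2+1)$ | $(\frac12-o(1))\log L$ |

*Table 1. Extremal phase Daubechies filters of length $L$, with $n\ge L$ a power of two.*

Table 2 does the same for the line. The upper bounds hold for every orthonormal filter, and the lower bounds for almost every one.

| Period | Layers sufficient | Layers necessary |
|---|---|---|
| $2$ | $L/2$, by [7] | $L/2$ |
| A power of two $p$, $4\le p\le L$ | $63(L/p)\log^2p$ | $L/p$ |
| A suitable $p<4L^{1+\varepsilon}$ | $O(\varepsilon^{-1}\log L)$ | $\log(L/2)$ |

*Table 2. Periodic factorizations of $\Theta$, up to a shift.*

**Remark.** The bound $9\lceil\log L\rceil+6$ is below $L/2$ from $L=158$ on, so the gain concerns long filters. We claim no saving in arithmetic over the overlapping FFT methods of [12]. Their order of cost is attained here in place, with every step exactly orthogonal.

## 7. Conclusion

For the extremal phase Daubechies transform on $n\ge L$ points, $n$ a power of two, the least number of layers has order $\log L$. The least number of rotations has order $n\log L$ and is determined within a factor $\frac83+o(1)$. Allowing a fixed error below 1 does not change the order of the rotation count.

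We have not determined the leading constants. The least period that permits $O(\log L)$ layers on the line for all orthonormal filters also remains open. It is at least of order $L/\log L$, and at most of order $L^{1+\varepsilon}$ for each fixed $\varepsilon>0$.
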